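# From Samples to the Shapley-GAM: How Much Data Do Shapley Interactions Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley-based explanations of order $n$ recover Generalized Additive Models (GAMs) of order $n$, provided that the value function is known exactly. In practice it is estimated from a background sample. We determine how large this sample must be for interventional SHAP with $d$ features. A bounded GAM of order $n$ takes $\Theta(d^{n-1})$ samples, however dependent the features are. For arbitrary bounded models, the sample complexity of every linear index with the recovery property is the square of an operator norm, up to absolute constants. This separates indices that agree on GAMs: Faith-Shap takes $\Theta(d^n)$ samples, which is optimal, while $n$-Shapley Values and the Shapley Taylor index take $\Theta(d^{2n-2})$ for $n\ge3$. The full Shapley-GAM takes $\Theta(9^d)$ samples. For the checkerboard function the answer is $\Theta((3+2\sqrt2)^d)$, even if the density is known to be exponentially close to uniform. All lower bounds hold for estimators that know the model and have unlimited computation.

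## 1 INTRODUCTION

Interventional SHAP removes features by replacing them with values drawn from the data distribution. Bordt and von Luxburg (2023) showed that this defines a decomposition of the model, the Shapley-GAM. They also showed that three different interaction indices of order $n$ return this decomposition whenever the model is a GAM of order $n$. These results concern exact expectations. When the same authors estimated the decomposition of a 7-dimensional checkerboard function, a million samples did not remove the spurious effects. We ask whether a better estimator, or a better index, could do with less data.

**Recovery from finitely many samples.** A GAM of order $n$ has about $d^n$ components. Adding up the usual error bounds for the individual components gives a sufficient sample size of order $d^{2n}$. We show that the correct order is $d^{n-1}$ (Section 4).

**The choice of index matters.** For models that are not GAMs, one formula gives the sample complexity of all linear indices with the recovery property. It shows that the indices in use differ polynomially, and that none can improve on Faith-Shap (Section 5).

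**High orders are hard for every estimator.** The Shapley-GAM requires exponentially many samples, and so does the average degree of variable interaction, a single number that summarizes it. On the checkerboard function, the usual estimator is optimal up to a constant (Section 6).

The table lists the number of samples that is necessary and sufficient for error $\varepsilon$. We omit a common factor $\varepsilon^{-2}$ and constants that depend only on $n$.

| Explanation | Model | Distribution | Samples |
|---|---|---|---|
| Shapley-GAM | GAM of order $n\ge2$ | any | $d^{n-1}$ |
| Faith-Shap, and the best index of order $n$ | any | any | $d^n$ |
| $n$-Shapley and Shapley Taylor, $n=2$ | any | any | $d^2\log^2d$ |
| $n$-Shapley and Shapley Taylor, $n\ge3$ | any | any | $d^{2n-2}$ |
| Shapley-GAM | any | any | $9^d$ |
| Shapley-GAM | checkerboard | any, or nearly uniform | $(3+2\sqrt2)^d$ |
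| Shapley-GAM | any | independent features | between $2^d$ and $d2^d$ |

## 2 RELATED WORK

**Shapley Values and functional decompositions.** SHAP is due to Lundberg and Lee (2017). The indices we compare were introduced by Sundararajan et al. (2020), Tsai et al. (2023) and Bordt and von Luxburg (2023). Their relation to functional decompositions is also studied by Herren and Hahn (2022), Hiabu et al. (2023) and Fumagalli et al. (2025). The closest earlier work is Section 8 of Bordt and von Luxburg (2023), which raises the estimation problem and examines it by simulation.

**Estimation.** Merrick and Taly (2020) write SHAP as an average over single background points. Filom et al. (2023) bound the mean squared error of marginal Shapley Values by a multiple of $1/N$, and Liu et al. (2025) give a fast consistent estimator of the decomposition for trees. Baniecki et al. (2025) compress the background sample, and Whitehouse et al. (2026) study statistical inference for SHAP. We are not aware of earlier lower bounds that show how the background sample must grow with the dimension and the order. The bounds of Uribarri and Matakos (2026) concern a different resource, the number of coalitions evaluated for a fixed background.

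**Robustness.** Lin et al. (2023) use operator norms to bound the sensitivity of feature attributions from above. Explanations can be manipulated by changing the model away from the data (Slack et al., 2020) or by biasing the background sample (Laberge et al., 2023). The construction in our Lemma 9 combines these two ideas.

**Mathematical tools.** Our upper bounds use Grothendieck's inequality (see Pisier, 2012), the multilinear extension (Owen, 1972), correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007) and a bound on $L^1$ influences (Bačkurs and Bavarian, 2014; Filmus et al., 2016). The orders $d^{(n-1)/2}$ and $d^{n/2}$ are known as the Sidon and projection constants of low-degree polynomials on the Boolean cube (Defant et al., 2019, 2024). Our lower bounds use the methods of Le Cam and Assouad (see Tsybakov, 2009) and the random perturbations of Paninski (2008).

## 3 BACKGROUND AND NOTATION

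We explain a measurable function $f:\mathbb R^d\to[-1,1]$ under a distribution $\mathcal D$. Throughout, $d\ge2$ and $0<\varepsilon\le2^{-11}$. We write $-L=[d]\setminus L$. Positive constants $c_n,C_n$ depend only on $n$ and may change between lines, and $\asymp_n$ denotes equality up to such constants.

### 3.1 Value Functions and Interaction Indices

A game is a real function $w$ on the subsets of $[d]$. Its Möbius transform is
$$m_S(w)=\sum_{L\subset S}(-1)^{|S|-|L|}w(L).$$
The game has order $n$ if $m_S(w)=0$ for all $|S|>n$. For a point $x$ and a background point $z$, let
$$w_{x,z}(L)=f(x_L,z_{-L}),\qquad v_x=\mathbb E_{z\sim\mathcal D}\,w_{x,z}.$$
Then $v_x$ is the interventional SHAP value function. The **Shapley-GAM** has components $f_S(x_S)=m_S(v_x)$, which sum to $f(x)$. The **average degree of variable interaction** is
$$\mathbb E_{x\sim\mathcal D}\sum_S|S|\,|f_S(x_S)|\ \Big/\ \mathbb E_{x\sim\mathcal D}\sum_S|f_S(x_S)|.\tag{1}$$
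We call $f$ a GAM of order $n$ if it is a sum of functions of at most $n$ features each.

**Definition 1 (Recovering Index).** A recovering index of order $n\ge1$ is a linear map $w\mapsto I(w)=(I_S(w))_{|S|\le n}$ such that $I_S(w)=m_S(w)$ for all games of order $n$. Its norm is
$$\|I\|=\max_{|w|\le1}\sum_S|I_S(w)|.$$

Bordt and von Luxburg (2023, Theorems 6 and 8 and their proofs) show that the following three indices are recovering. Each assigns $w(\emptyset)$ to the empty set. Let $1\le s=|S|\le n$, and let $B_j$ be the Bernoulli numbers.

- **$n$-Shapley Values** are $\Phi^n_S=\sum_{T\supset S,\,|T|\le n}B_{|T|-s}\Delta_T$, where $\Delta_S=\sum_{T\supset S}m_T/(|T|-s+1)$.
- The **Shapley Taylor index** is $\mathrm{ST}^n_S=m_S$ for $s<n$, and $\mathrm{ST}^n_S=\sum_{T\supset S}m_T/\binom{|T|}{n}$ for $s=n$.
- **Faith-Shap** is
$$\mathrm{FS}^n_S=m_S+(-1)^{n-s}\frac{s}{n+s}\binom ns\sum_{T\supset S,\,|T|>n}\frac{\binom{|T|-1}{n}}{\binom{|T|+n-1}{n+s}}\,m_T.$$

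The only recovering index of order $d$ is $m$ itself.

### 3.2 The Estimation Problem

An estimator is given $f$ and $N\ge1$ independent samples from $\mathcal D$. It may be randomized, and it returns functions $\hat I_S(x)$. We measure its error in the norm that underlies (1):
$$\operatorname{loss}=\frac{\mathbb E_{x\sim\mathcal D}\sum_S|\hat I_S(x)-I_S(v_x)|}{\max\{1,\ \mathbb E_{x\sim\mathcal D}\sum_S|I_S(v_x)|\}}.\tag{2}$$
Because of the denominator, a lower bound cannot arise merely from the true explanation being large.

**Definition 2 (Sample Complexity).** For a class $\mathcal P$ of pairs $(f,\mathcal D)$, let $N_\varepsilon(I,\mathcal P)$ be the least $N$ for which some estimator has expected loss at most $\varepsilon$ on all of $\mathcal P$. We write $N_\varepsilon(I)$ if $\mathcal P$ contains all pairs.

The **standard estimator** averages $I(w_{x,z})$ over the sample. At every point $x$ it satisfies
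$$\mathbb E\sum_S|\hat I_S(x)-I_S(v_x)|\le\frac1{\sqrt N}\sum_S\big(\mathbb E_z\,I_S(w_{x,z})^2\big)^{1/2}.\tag{3}$$

## 4 RECOVERY FROM FINITELY MANY SAMPLES

Suppose that $f$ is a GAM of order $n$. Then all recovering indices of order $n$ have the same target, the Shapley-GAM. Data are needed because $\mathcal D$ determines which of the many representations of $f$ this is.

**Theorem 3 (Sample Complexity of Recovery).** *Let $2\le n\le d$, and let $I$ be a recovering index of order $n$. Let $\mathcal G_n$ contain all pairs in which $f$ is a GAM of order $n$. Then*
$$2^{-14}\,\frac{\binom dn}{d\,\varepsilon^2}\le N_\varepsilon(I,\mathcal G_n)\le C_n\frac{d^{n-1}}{\varepsilon^2}.$$
*The standard estimator attains the upper bound, and it does so at every point $x$.*

For example, all pairwise effects of a bounded GAM of order 2 can be estimated with small total error from $O(d)$ samples, although there are $\binom d2$ of them.

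Each game $w_{x,z}$ is a bounded polynomial of degree $n$. This fact alone only gives $O(d^n)$ samples, because different background points can activate different interactions. To save the last factor of $d$, we splice many background points into one input on which many of these interactions are active together. We then use that $f$ is bounded at the spliced input.

## 5 FROM INTERACTION INDICES TO SAMPLE SIZES

We now allow arbitrary bounded models. We first give a formula for all recovering indices, and then evaluate it.

### 5.1 A Characterization

**Theorem 4 (The Norm of an Index Determines its Sample Complexity).** *Every recovering index satisfies*
$$2^{-16}\,\frac{\|I\|^2}{\varepsilon^2}\le N_\varepsilon(I)\le\Big\lceil3.2\,\frac{\|I\|^2}{\varepsilon^2}\Big\rceil.$$
*The standard estimator attains the upper bound. The lower bound already holds for distributions on four points.*

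The constants do not depend on $d$, $n$ or $I$. In the worst case, no reweighting, debiasing or modelling of the background distribution saves more than a constant factor. What remains is the choice of the index.

### 5.2 The Optimal Index

Let $\gamma_1(d)=\sqrt d$, $\gamma_2(d)=d\log d$, and $\gamma_n(d)=d^{n-1}$ for $n\ge3$.

**Theorem 5 (Faith-Shap is Optimal, $n$-Shapley Values are Not).**

*(a) Every recovering index of order $n$ has $\|I\|\ge2^{n-1}\binom dn^{1/2}$.*

*(b) For $d\ge4n$, we have $\|\mathrm{FS}^n\|\asymp_nd^{n/2}$.*

*(c) For $d\ge4n$, we have $\|\Phi^n\|\asymp_n\|\mathrm{ST}^n\|\asymp_n\gamma_n(d)$.*

*(d) As $d\to\infty$, we have $\|\Phi^{d-1}\|\ge d^{(1-o(1))d}$.*

By Theorem 4, every recovering index of order $n$ needs at least $2^{-18}4^n\binom dn/\varepsilon^2$ samples. For fixed $n$, Faith-Shap attains this order. The other two indices lose a factor $\log^2d$ at $n=2$ and a factor $d^{n-2}$ at $n\ge3$.

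### 5.3 The Shapley-GAM

**Corollary 6 (The Shapley-GAM Takes $9^d$ Samples).**

*(a) $N_\varepsilon(m)=\Theta(9^d/\varepsilon^2)$.*

*(b) For large $d$, there are a model and two distributions at total variation distance $O(3^{-d})$ under which the average degree (1) is $1$ and at least $0.6d$, respectively.*

*(c) Consider all pairs for which the denominator of (1) is at least $1/2$. Estimating (1) to within $d/10$ with probability $0.8$ takes $\Theta(9^d)$ samples.*

Together with Theorem 5(d), this shows that the cost of $n$-Shapley Values is not monotone in $n$. Order $d-1$ needs superexponentially many samples, far more than order $d$.

## 6 DOES INDEPENDENCE HELP?

The lower bounds so far use strongly dependent features. We now show that exponential bounds persist without them.

### 6.1 The Checkerboard Function

For an even integer $\lambda\ge2$, consider
$$f(x)=\prod_{i=1}^d(-1)^{\lfloor\lambda x_i\rfloor}.$$
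This is the checkerboard function of Bordt and von Luxburg (2023), with labels $\pm1$. Under the uniform distribution on $[0,1]^d$, its Shapley-GAM is a single interaction of order $d$.

**Theorem 7 (The Checkerboard Takes $(3+2\sqrt2)^d$ Samples).** *Consider estimating the Shapley-GAM of the checkerboard function with expected loss $\varepsilon$.*

*(a) Under every distribution, $\lceil(3+2\sqrt2)^d/\varepsilon^2\rceil$ samples suffice for the standard estimator.*

*(b) Every estimator needs at least $2^{-9}(3+2\sqrt2)^{d-1}/\varepsilon^2$ samples, even if $\mathcal D$ is known to have a density on $[0,1]^d$ with values in $[1-0.6^d,1+0.6^d]$.*

*(c) Under the same promise, estimating (1) to within $d/10$ with probability $0.8$ needs $\Omega((2+3/\sqrt2)^d)$ samples.*

*(d) If the features are known to be exactly independent, $\lceil16d^2/\varepsilon^2\rceil$ samples suffice.*

The two bases are approximately $5.83$ and $4.12$. By (b) and (d), an exponentially small uncertainty about independence raises the sample complexity from at most quadratic to exponential.

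The first base also accounts for the earlier experiment. Under the uniform distribution, the standard estimate of $f_S$ for $S\ne[d]$ has mean zero and variance $2^{|S|}/N$. By the central limit theorem, the expected total size of the spurious effects is asymptotic to
$$\sqrt{\frac{2}{\pi N}}\,\big((1+\sqrt2)^d-2^{d/2}\big)$$
as $N\to\infty$. At $N=10^6$, this expression is $0.009$ for $d=3$ and $0.37$ for $d=7$. The true effect has size $1$.

### 6.2 Arbitrary Models

Exact independence does not make every model easy.

**Theorem 8 (Independence Lowers the Base from 9 to 2).** *Let $\mathcal I$ contain all pairs with independent features. Then*
$$2^{-14}\,\frac{2^d}{\varepsilon^2}\le N_\varepsilon(m,\mathcal I)\le\Big\lceil\frac{4d\,2^d}{\varepsilon^2}\Big\rceil.$$
*The upper bound is attained by taking the product of the empirical marginals as the background distribution.*

## 7 DISCUSSION

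The recovery property cannot distinguish between $n$-Shapley Values, the Shapley Taylor index and Faith-Shap. Their need for data does, and in the worst case it favors Faith-Shap. At high orders, the spurious effects seen in simulations cannot be avoided by a better estimator, unless it has strong prior knowledge about the distribution.

Apart from Theorem 7, our bounds are worst cases over models, and a particular model may need far fewer samples. They concern the total error (2) and the interventional value function. We have not optimized the constants. Two gaps remain: the factor $d$ in Theorem 8, and whether $2+3/\sqrt2$ is the correct base in Theorem 7(c).

## A Tools

### A.1 Known Inequalities

Besides elementary concentration and information inequalities, we use four known results.

- **Grothendieck** (see Pisier, 2012). There is a constant $K_G<1.783$ with the following property. For every real matrix $(\lambda_{jk})$ and all vectors $u_j,u'_k$ in the unit ball of a real Hilbert space, $\sum\lambda_{jk}\langle u_j,u'_k\rangle\le K_G\max_{|a_j|,|b_k|\le1}\sum\lambda_{jk}a_jb_k$.
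- **Khintchine** (Szarek, 1976). For independent uniform signs $\xi_j$, we have $\mathbb E|\sum a_j\xi_j|\ge\|a\|_2/\sqrt2$.
- **Bonami** (see O'Donnell, 2014, Chapter 9). A polynomial $P$ of degree at most $k$ in independent uniform bits satisfies $\|P\|_4\le3^{k/2}\|P\|_2$. By Hölder's inequality, $\|P\|_2\le3^k\|P\|_1$.
- **A. A. Markov.** A polynomial $P$ of degree at most $n$ with $|P|\le1$ on $[0,1]$ satisfies $|P'|\le2n^2$ there.

### A.2 A Distribution on Four Points

For $j=1,\dots,4$, let $a_j=(j,\dots,j)\in\mathbb R^d$ and $\sigma_j=(-1)^j$. For $0\le\delta\le1$, let $\mathcal D_\delta$ put mass $1/4$ on each of $a_1,a_2$, and mass $(1+\sigma_j\delta)/4$ on $a_j$ for $j=3,4$.

Let $w$ be a game with $|w|\le1$ and $w(\emptyset)=w([d])=0$. We say that $h:\mathbb R^d\to[-1,1]$ *hides* $w$ if, for all $L$,
$$h\big((a_i)_L,(a_j)_{-L}\big)=\begin{cases}\sigma_i\sigma_jw(L)&\text{if }i\le2<j,\\0&\text{if }i,j\le2\text{ or }i,j\ge3.\end{cases}$$
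Such an $h$ always exists. Indeed, a point in the first case determines $(i,j,L)$ unless $L\in\{\emptyset,[d]\}$, and then the prescribed value is zero.

**Lemma 9.** *Let $h$ hide $w$. Let $f(y)=(g(y_1)+h(y))/2$, where $g(t)=1$ for $t<5/2$ and $g(t)=-1$ otherwise. Let $I$ be a recovering index and $M=\sum_S|I_S(w)|$. Then expected loss $\varepsilon$ on all pairs $(f,\mathcal D_\delta)$ requires $N>2^{-12}M^2/\varepsilon^2$.*

*Proof.* Under every $\mathcal D_\delta$ we have $\mathbb E\,g(z_1)=0$. Summing over the four background points gives
$$v_{a_i}(L)=\tfrac12\,g(i)\,\mathbf 1[1\in L]+\tfrac\delta4\,\sigma_i\,w(L)\,\mathbf 1[i\le2].\tag{4}$$
Moreover $\mathrm{KL}(\mathcal D_\delta\|\mathcal D_0)\le\chi^2(\mathcal D_\delta\|\mathcal D_0)=\delta^2/2$. By Pinsker's inequality,
$$\mathrm{TV}(\mathcal D_\delta^N,\mathcal D_0^N)\le1/2\qquad\text{for }N\le\delta^{-2}.\tag{5}$$

The claim is trivial if $M<64\varepsilon$. Otherwise put $\delta=64\varepsilon/M$. By (4), the true explanation has total size at most $1/2+\delta M/8\le1$ under both $\mathcal D_0$ and $\mathcal D_\delta$. So the denominator in (2) is $1$.

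The points $a_1,a_2$ have mass $1/4$ each under both distributions. At each of them, the two explanations are at $\ell_1$ distance $\delta M/4$. Hence the two losses of any output sum to at least $\delta M/8=8\varepsilon$. If $N\le\delta^{-2}$, then (5) shows that the two expected losses sum to at least $4\varepsilon$, so one of them exceeds $\varepsilon$. ∎

### A.3 Hidden Signs

**Lemma 10.** *Let $\theta$ be uniform on $\{\pm1\}^K$ and let $0<\eta\le1/2$. Given $\theta$, each of $N\le K/(8\eta^2)$ independent observations consists of a uniform cell $c\in[K]$ and a sign with mean $\eta\theta_c$. Let $\theta'$ be drawn from the posterior, independently of $\theta$ given the data. Then for all $a\in\mathbb R^K$,*
$$\mathbb E\,|\langle a,\theta-\theta'\rangle|\ge\frac{\|a\|_2}{2\sqrt2}.$$

*Proof.* The posterior is a product measure. Let $t_c$ be the posterior mean of $\theta_c$, and let $N_c$ count the observations in cell $c$. Given $N_c$, the expectation of $|t_c|$ equals the total variation distance between $N_c$ signs of mean $\eta$ and $N_c$ signs of mean $-\eta$. The divergence per sign is $\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2$. Pinsker's and Jensen's inequalities give
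$$\mathbb E|t_c|\le\eta\sqrt{2N/K}\le1/2.$$

Therefore $J_c=\mathbf 1[\theta_c\ne\theta'_c]$ satisfies $\mathbb EJ_c=\mathbb E(1-t_c^2)/2\ge1/4$. Given the data and $J$, the nonzero differences $\theta_c-\theta'_c$ are independent and uniform on $\pm2$. By Khintchine's inequality, for $a\neq0$,
$$\mathbb E|\langle a,\theta-\theta'\rangle|\ge\sqrt2\,\mathbb E\Big(\sum_ca_c^2J_c\Big)^{1/2}\ge\sqrt2\,\frac{\sum_ca_c^2\,\mathbb EJ_c}{\|a\|_2}\ge\frac{\|a\|_2}{2\sqrt2}.\qquad∎$$

The output of an estimator has the same joint law with $\theta'$ as with $\theta$. Its worst-case expected loss is therefore at least $\frac12\mathbb E[\operatorname{loss}_\theta+\operatorname{loss}_{\theta'}]$.

## B Proof of Theorem 3

We start with two standard bounds for a single game, and include the proof for completeness.

**Lemma 11.** *Let $w$ have order $n$ and $|w|\le1$. Then*

*(i) $\sum_{|S|=s}m_S(w)^2\le C_n$ for every $s\le n$, and*

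*(ii) $\sum_{i=1}^d\big(\sum_{S\ni i,\,|S|=n}m_S(w)^2\big)^{1/2}\le4n^26^{n-1}$.*

*Proof.* The multilinear extension $V(t)=\sum_Sm_S\prod_{i\in S}t_i$ is bounded by $1$ on $[0,1]^d$. All norms below refer to uniform $t\in\{0,1\}^d$. If a multilinear polynomial $P$ of degree at most $s$ has coefficients $b_S$, then Parseval's identity gives
$$\|P\|_2^2\ge4^{-s}\sum_{|S|=s}b_S^2.\tag{6}$$

(i) For every vertex $t$, the polynomial $u\mapsto V(ut)$ has degree at most $n$ and is bounded by $1$ on $[0,1]$. Its coefficients are therefore bounded by $C_n$. The coefficient of $u^s$ is $\sum_{|S|=s}m_S\prod_{i\in S}t_i$. Apply (6) to this polynomial.

(ii) Fix a vertex $t$ and a set $A\subset[d]$. Apply A. A. Markov's inequality along the segment from $t$ to the vertex obtained by flipping the coordinates in $A$. This gives
$$\Big|\sum_{i\in A}(1-2t_i)\,\partial_iV(t)\Big|\le2n^2.$$
Choosing $A$ to collect first the positive and then the negative terms gives $\sum_i|\partial_iV(t)|\le4n^2$. By Bonami's inequality, $\sum_i\|\partial_iV\|_2\le4n^23^{n-1}$. Now apply (6) to each $\partial_iV$ with $s=n-1$. ∎

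**Upper bound.** Fix $x$ and put $c_S(z)=m_S(w_{x,z})$. By (3), it suffices to show that
$$\sum_{|S|\le n}\|c_S\|_{L^2(\mathcal D)}\le C_nd^{(n-1)/2}.\tag{7}$$

Write $f=\sum_{|T|\le n}g_T$, where $g_T$ depends on the features in $T$. The game generated by $g_T$ has nonzero Möbius coefficients only on subsets of $T$. Thus $w_{x,z}$ has order $n$ for every $z\in\mathbb R^d$. Moreover, if $|S|=n$, then $c_S(z)$ depends only on $z_S$.

By the Cauchy–Schwarz inequality and Lemma 11(i), the sets of size $s<n$ contribute at most $C_nd^{s/2}$ to (7). From now on, $S$ ranges over the sets of size $n$.

*Step 1: one density for each feature.* Let $\varphi_S=|c_S|/\|c_S\|_{L^2(\mathcal D)}$, with $\varphi_S=1$ if the norm is zero. Put $b=\binom{d-1}{n-1}$ and
$$\rho_i=\frac12+\frac1{2b}\sum_{S\ni i}\varphi_S^2.$$
Each $\rho_i$ is a probability density with respect to $\mathcal D$, and all are bounded by some $R<\infty$. Since $\rho_i\ge1/2$, we have pointwise
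$$\sum_{S\ni i}(\varphi_S/\rho_i)^2\le2b/\rho_i\le4b.\tag{8}$$

*Step 2: the spliced point.* Draw independent pairs $(Z^t,U^t)$, $t\ge1$, from $\mathcal D\otimes\mathrm{Unif}[0,R]$. Let $\tau_i$ be the first $t$ with $U^t\le\rho_i(Z^t)$. Define $Y\in\mathbb R^d$ by $Y_i=Z_i^{\tau_i}$.

Let $E_S$ be the event that all $\tau_i$ with $i\in S$ coincide, and let $Z^S$ be the common point. Consider the first $t$ with $U^t\le\max_{i\in S}\rho_i(Z^t)$. The event $E_S$ occurs exactly if this $t$ also satisfies $U^t\le\min_{i\in S}\rho_i(Z^t)$. Hence, for every measurable $\psi\ge0$,
$$\mathbb E\big[\mathbf 1_{E_S}\psi(Z^S)\big]=\frac{\mathbb E_{\mathcal D}[\psi\min_{i\in S}\rho_i]}{\mathbb E_{\mathcal D}[\max_{i\in S}\rho_i]}\ge\frac1n\,\mathbb E_{\mathcal D}\big[\psi\min_{i\in S}\rho_i\big].\tag{9}$$

*Step 3: summation.* Take $\psi=|c_S|\varphi_S/\min_{i\in S}\rho_i$. The right side of (9) is then $\|c_S\|_{L^2(\mathcal D)}/n$. On $E_S$, the points $Y$ and $Z^S$ agree on $S$, so $c_S(Z^S)=c_S(Y)$. Bounding $1/\min_{i\in S}\rho_i$ by $\sum_{i\in S}1/\rho_i$ and then dropping the indicator gives
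$$\|c_S\|_{L^2(\mathcal D)}\le n\,\mathbb E\sum_{i\in S}|c_S(Y)|\,\frac{\varphi_S(Z^{\tau_i})}{\rho_i(Z^{\tau_i})}.$$
Sum over $S$, exchange the two sums, and apply the Cauchy–Schwarz inequality together with (8). This yields
$$\sum_S\|c_S\|_{L^2(\mathcal D)}\le2n\sqrt b\;\mathbb E\sum_{i=1}^d\Big(\sum_{S\ni i}c_S(Y)^2\Big)^{1/2}\le8n^36^{n-1}\sqrt b.$$
The last step is Lemma 11(ii) for the game $w_{x,Y}$. Since $b\le d^{n-1}$, this proves (7).

**Lower bound.** Round every feature to $\{1,2,3,4\}$. Let $\alpha(j)=\sigma_j\mathbf 1[j\le2]$ and $\beta(j)=\sigma_j\mathbf 1[j\ge3]$. For $S=\{i_1<\dots<i_n\}$, put
$$h_S(y)=\alpha(y_{i_1})\,\beta(y_{i_2})\prod_{r=3}^n|\alpha(y_{i_r})|.$$
Let $H=2\sqrt{d\binom dn}$, and let $h=H^{-1}\sum_S\xi_Sh_S$ with independent uniform signs $\xi_S$. By Hoeffding's inequality and a union bound over the $4^d$ inputs,
$$\mathbb P(\max|h|>1)\le4^d\cdot2e^{-2d}<1.$$
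Fix signs for which $|h|\le1$. Then $h$ is a GAM of order $n$, and it hides the game
$$w(L)=H^{-1}\sum_S\xi_S\,\mathbf 1\big[L\cap S=S\setminus\{i_2\}\big].$$
This game has order $n$, and $m_S(w)=-\xi_S/H$ for $|S|=n$. Lemma 9 applies with $M^2\ge\binom dn^2/H^2=\binom dn/(4d)$, and its function $f$ is a GAM of order $n$. ∎

## C Proof of Theorem 4

**Upper bound.** Write $I_S(w)=\sum_L\lambda_{S,L}w(L)$, and let $W$ be any random game with $|W|\le1$. The random variables $W(L)$ lie in the unit ball of $L^2$. So do $u_S=I_S(W)/\|I_S(W)\|_2$, where we set $0/0=0$. Grothendieck's inequality gives
$$\sum_S\big(\mathbb E\,I_S(W)^2\big)^{1/2}=\sum_{S,L}\lambda_{S,L}\langle u_S,W(L)\rangle\le K_G\|I\|.\tag{10}$$
Apply this to $W=w_{x,z}$ with $z\sim\mathcal D$. The bound follows from (3) and $K_G^2<3.2$.

**Lower bound.** By Lemma 9, it suffices to find a game $w$ with $|w|\le1$, $w(\emptyset)=w([d])=0$ and $M\ge\|I\|/4$.

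If $\|I\|<6$, take $w(L)=\mathbf 1[1\in L]-\mathbf 1[2\in L]$. This game has order 1, so $M=2$.

Otherwise let $w^*$ attain $\|I\|$. Define $w^0(L)=w^*([d])$ if $1\in L$, and $w^0(L)=w^*(\emptyset)$ if $1\notin L$. This game has order 1, so $\sum_S|I_S(w^0)|\le3$. Then $w=(w^*-w^0)/2$ satisfies $M\ge(\|I\|-3)/2\ge\|I\|/4$. ∎

## D Proof of Theorem 5

**Part (a).** Let $T$ be a uniform set of size $n$, and let $W(L)=(-1)^{|T\setminus L|}$. This game has order $n$. By recovery, $I_S(W)=2^n\mathbf 1[S=T]$ for $|S|=n$. So (10) gives $2^n\binom dn^{1/2}\le K_G\|I\|\le2\|I\|$.

**A bound for parts (b) and (c).** Let $|w|\le1$, $s=|S|$ and $0<p<1$. Define
$$G_S(p)=\sum_{T\supset S}p^{|T|-s}m_T(w).$$
This is the derivative $\partial_SV(p,\dots,p)$ of the multilinear extension. Differentiating $V(t)=\sum_Lw(L)\prod_{i\in L}t_i\prod_{i\notin L}(1-t_i)$ gives
$$G_S(p)=\sum_L(-1)^{|S\setminus L|}\,p^{|L\setminus S|}(1-p)^{d-|L\cup S|}\,w(L).\tag{11}$$
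In particular, $|G_S(p)|\le2^s$. We also have $V(t)=\sum_SG_S(p)\prod_{i\in S}(t_i-p)$. Parseval's identity for Bernoulli$(p)$ bits therefore gives $\sum_SG_S(p)^2(p(1-p))^{|S|}\le1$. By the Cauchy–Schwarz inequality,
$$\sum_{|S|=s}|G_S(p)|\le\min\Big\{(2d)^s,\ \Big(\frac d{p(1-p)}\Big)^{s/2}\Big\}.\tag{12}$$

**Part (b).** For $1\le s\le n$, let
$$R_s(t)=(-1)^{n-s}\frac{(n+s-1)!}{(s-1)!\,(n-s)!}\cdot\frac{\prod_{j=s+1}^n(t-j)}{\prod_{j=0}^{n-1}(t+j)}.$$
Then $R_s(s)=1$, and $R_s(t)=0$ for integers $s<t\le n$. For $t=|T|>n$, cancelling factorials shows that $R_s(t)$ is the coefficient of $m_T$ in Faith-Shap. Thus $\mathrm{FS}^n_S=\sum_{T\supset S}R_s(|T|)\,m_T$.

By partial fractions,
$$R_s(t)=\sum_{j=0}^{n-1}\frac{q_j}{t+j}=\int_0^1p^{t-1}Q(p)\,dp,\qquad Q(p)=\sum_jq_jp^j,$$
where $Q$ depends only on $n$ and $s$. If $Q$ has a zero of exact order $r$ at $p=1$, then the integral has exact order $t^{-r-1}$ as $t\to\infty$. Since $R_s(t)=O(t^{-s})$, we get $r\ge s-1$. It follows that
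$$\mathrm{FS}^n_S=\int_0^1p^{s-1}Q(p)\,G_S(p)\,dp,\qquad|p^{s-1}Q(p)|\le C_n(p(1-p))^{s-1}.$$
By (12),
$$\sum_{|S|=s}|\mathrm{FS}^n_S|\le C_nd^{s/2}\int_0^1(p(1-p))^{s/2-1}\,dp\le C_nd^{s/2}.$$
Summing over $s\le n$ gives the upper bound. The lower bound is part (a).

**Part (c).** The Beta integral gives
$$\Delta_S=\int_0^1G_S(p)\,dp,\qquad\mathrm{ST}^n_S=\int_0^1n(1-p)^{n-1}G_S(p)\,dp\quad\text{for }|S|=n.$$
Integrate (12), using the first bound within distance $1/d$ of the endpoints and the second bound elsewhere. For $1\le s\le n$, this gives
$$\int_0^1\sum_{|S|=s}|G_S(p)|\,dp\le C_n\Big(d^{s-1}+d^{s/2}\int_{1/d}^{1/2}p^{-s/2}\,dp\Big)\le C_n\gamma_s(d)\le C_n\gamma_n(d).$$
Each $\Delta_T$ enters at most $2^n$ components of $\Phi^n$, with coefficients bounded by $C_n$. The components of $\mathrm{ST}^n$ of order below $n$ sum in absolute value to at most $\sum_{s<n}(2d)^s\le C_n\gamma_n(d)$. This proves both upper bounds.

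For the lower bounds, write either index as $I_S(w)=\sum_L\lambda_{S,L}w(L)$. For all signs $\xi_S$, we have $\|I\|\ge\sum_L|\sum_S\xi_S\lambda_{S,L}|$. Averaging over the signs with Khintchine's inequality gives
$$\|I\|\ge2^{-1/2}\sum_L\Big(\sum_S\lambda_{S,L}^2\Big)^{1/2}.$$
For $|S|=n$, both indices integrate $G_S$ against a kernel that is at least $(1-p)^{n-1}$. If $S\subset L$ and $|L|=l$, then (11) gives $\lambda_{S,L}\ge(l-n)!\,(d-l+n-1)!/d!$. There are $\binom dl$ such sets $L$, each with $\binom ln$ such subsets $S$. Therefore
$$\|I\|\ge\frac1{\sqrt2\,n!}\sum_{l=n}^d\frac{(d-l+n-1)!}{(d-l)!}\binom ln^{-1/2}\ge c_nd^{n-1}\sum_{n\le l\le d/2}l^{-n/2}\ge c_n\gamma_n(d).$$

**Part (d).** Let $d\ge4$ and $w(L)=\mathbf 1[L=[d]]$. Choose $S$ of size $s\in\{1,2\}$ such that $j=d-s$ is even. Then $\Phi^d_S=m_S=0$, and $\Phi^d_S-\Phi^{d-1}_S=B_j\Delta_{[d]}=B_j$. By Euler's formula,
$$\|\Phi^{d-1}\|\ge|B_j|=\frac{2\zeta(j)\,j!}{(2\pi)^j}=d^{(1-o(1))d}.\qquad∎$$

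## E Proof of Corollary 6

**Part (a).** If $|w|\le1$, then $|m_S(w)|\le2^{|S|}$, with equality for $w(L)=(-1)^{|L|}$. Thus $\|m\|=3^d$, and Theorem 4 applies.

**Part (b).** Use the model of Lemma 9 with $w(L)=(-1)^{|L|}$ for $L\notin\{\emptyset,[d]\}$. Then $2^{|S|}-2\le|m_S(w)|\le2^{|S|}$, and so
$$M=(1-o(1))\,3^d,\qquad\sum_{|S|\ge2}|S|\,|m_S(w)|=(1-o(1))\,\tfrac{2d}3\,3^d.$$
By (4), the only nonzero component on the support of $\mathcal D_0$ is the main effect of feature 1. The average degree is therefore $1$.

Now take $\delta=80/M$. By (4), the denominator of (1) is at most $10.5$, and the numerator is at least $(1-o(1))\,20d/3$. The ratio exceeds $0.6d$ for large $d$. Finally, $\mathrm{TV}(\mathcal D_0,\mathcal D_\delta)=\delta/4$.

**Part (c).** In this example, both denominators are at least $\mathbb E|f|=1/2$. An estimator with the stated accuracy distinguishes the two distributions with probability $0.8$. This forces $\mathrm{TV}(\mathcal D_0^N,\mathcal D_\delta^N)\ge0.6$, so $N>\delta^{-2}=\Omega(9^d)$ by (5).

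For the upper bound, compute the standard estimates $\hat f_S$ from $N$ samples, and replace the expectations over $x$ in (1) by averages over $N$ further samples. We have $\sum_S|\hat f_S|\le3^d$ pointwise. Together with (3), this bounds the expected error of the denominator by $2\cdot3^d/\sqrt N$, and that of the numerator by $2d\cdot3^d/\sqrt N$. The true denominator is at least $1/2$ and the true ratio is at most $d$. Markov's inequality now gives the claim when $N$ is a large constant multiple of $9^d$. ∎

## F Proof of Theorem 7

We write $x_i,z_i\in\{\pm1\}$ for the signs $(-1)^{\lfloor\lambda x_i\rfloor}$ and $(-1)^{\lfloor\lambda z_i\rfloor}$. With $e_i=\mathbf 1[z_i\ne x_i]$, we have
$$m_S(w_{x,z})=\prod_{i\in S}(x_i-z_i)\prod_{i\notin S}z_i=f(x)\prod_{i\in S}2e_i\prod_{i\notin S}(1-2e_i).\tag{13}$$

**Part (a).** Summing (13) over all supersets of $S$ gives $f(x)\prod_{i\in S}2e_i$. Hence
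$$m_S(w_{x,z})^2=2^{|S|}f(x)\sum_{T\supset S}m_T(w_{x,z}).$$
Let $A(x)=\sum_T|f_T(x_T)|$, and note that $A(x)\ge|f(x)|=1$. Taking expectations over $z$ gives $\mathbb E_z\,m_S(w_{x,z})^2\le2^{|S|}A(x)$. By (3), the expected error at $x$ is at most
$$(1+\sqrt2)^d\sqrt{A(x)/N}\le(1+\sqrt2)^dA(x)/\sqrt N.$$
So the expected loss is at most $(1+\sqrt2)^d/\sqrt N$, and $(1+\sqrt2)^2=3+2\sqrt2$.

**The distributions for parts (b) and (c).** Let the cell of $z$ be $c(z)=(z_2,\dots,z_d)$. There are $K=2^{d-1}$ cells. For $\theta\in\{\pm1\}^K$ and $\eta\le1/2$, let $\mathcal D_\theta$ have density
$$1+\eta\,\theta_{c(z)}f(z)$$
on $[0,1]^d$. The cell is uniform because $\lambda$ is even, and given the cell $c$, the sign $f(z)$ has mean $\eta\theta_c$. The rest of an observation carries no information about $\theta$. This is the setting of Lemma 10.

By (13), $m_S(w_{x,z})=(-2)^{|S|}\mathbf 1[z_S=-x_S]\,f(z)$. Under $\mathcal D_\theta$, this gives
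$$f_S(x_S)=\mathbf 1[S=[d]]\,f(x)+(-1)^{|S|}\eta\,\bar\theta_S(x).\tag{14}$$
Here $\bar\theta_S(x)$ is the average of $\theta_c$ over the $K_S=2^{d-1-|S\setminus\{1\}|}$ cells that are compatible with $z_S=-x_S$. For uniform $x$, define
$$Y(\theta)=\mathbb E_x\sum_S|\bar\theta_S(x)|,\qquad\Gamma=\sum_SK_S^{-1/2}=2\,(1+2^{-1/2})^{d-1}.$$
The function $Y$ is a seminorm on $\mathbb R^K$. For uniform $\theta$, Minkowski's and Khintchine's inequalities give
$$\mathbb E\,Y(\theta)^2\le\Gamma^2,\qquad\mathbb E\,Y(\theta)\ge\Gamma/\sqrt2.$$

**Part (b).** Put $\eta=16\varepsilon/\Gamma=8\varepsilon(2-\sqrt2)^{d-1}$, which is at most $0.6^d$. Suppose that
$$N\le\frac K{8\eta^2}=2^{-9}\,\frac{(3+2\sqrt2)^{d-1}}{\varepsilon^2}.$$
Applying Lemma 10 to each $\bar\theta_S(x)$ gives $\mathbb E\,Y(\theta-\theta')\ge\Gamma/(2\sqrt2)$.

Let $Z=Y(\theta)+Y(\theta')$. Then $Y(\theta-\theta')\le Z$ and $\mathbb EZ^2\le4\Gamma^2$. All densities lie in $[1/2,2]$. By (14), the denominator in (2) is at most $1+2\eta Z$ for both $\theta$ and $\theta'$. The triangle inequality now gives, for any output,
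$$\operatorname{loss}_\theta+\operatorname{loss}_{\theta'}\ge\frac\eta2\cdot\frac{Y(\theta-\theta')}{1+2\eta Z}\ge\frac\eta2\big(Y(\theta-\theta')-2\eta Z^2\big).$$
The expectation of the right side is at least $8\varepsilon\big(\frac1{2\sqrt2}-128\varepsilon\big)>2\varepsilon$. So the worst-case expected loss exceeds $\varepsilon$.

**Part (c).** Put $\eta=300/\Gamma$, which is below $0.6^d$ for large $d$. For uniform $\theta$, each of the following two events has probability $1-o(1)$.

1. $Y(\theta)\ge\Gamma/2$. Indeed, flipping one sign changes $Y$ by at most $2^d\cdot2/K=4$. The Efron–Stein inequality gives $\operatorname{Var}Y\le4K=o(\Gamma^2)$, and Chebyshev's inequality applies.
2. The sets with $|S|>0.59d$ contribute at most $\Gamma/1000$ to $Y(\theta)$. Indeed, under the probability weights $K_S^{-1/2}/\Gamma$, the size $|S\setminus\{1\}|$ is binomial with success probability $2-\sqrt2<0.59$. So the expected contribution is $o(\Gamma)$, and Markov's inequality applies.

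On both events and for large $d$, (14) shows that the denominator of (1) is at least $150(1-\eta)-1\ge140$. At most $1+0.3(1+\eta)\le1.4$ of it comes from orders above $0.59d$. The average degree is therefore at most $0.6d$. Under the uniform distribution it equals $d$.

Now compare $N$ uniform samples with the mixture $\mathbb E_\theta\mathcal D_\theta^N$. For independent uniform $\theta$ and $\tilde\theta$,
$$1+\chi^2=\mathbb E\Big(1+\frac{\eta^2}K\langle\theta,\tilde\theta\rangle\Big)^N\le\cosh\Big(\frac{N\eta^2}K\Big)^K\le\exp\Big(\frac{N^2\eta^4}{2K}\Big).$$
If $N\le\sqrt K/\eta^2$, the total variation distance is at most $\frac12\sqrt{e^{1/2}-1}<0.41$. An estimator with the stated accuracy would force it to be at least $0.6-o(1)$. Finally, $\sqrt K/\eta^2$ is a constant multiple of $(2+3/\sqrt2)^d$.

**Part (d).** Let $\mu_i=\mathbb Ez_i$. Under independence, $f_S=\prod_{i\in S}(x_i-\mu_i)\prod_{i\notin S}\mu_i$. This is the tensor product of the one-feature decompositions $(\mu_i,\,x_i-\mu_i)$. The norm $\mathbb E_x\sum_S|\cdot|$ is multiplicative on such products, and each factor has norm at least $1$.

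Replace each $\mu_i$ by its sample mean $\hat\mu_i$. This changes the $i$-th factor by $2|\hat\mu_i-\mu_i|$ in norm. Expanding the product bounds the loss by $\prod_i(1+2|\hat\mu_i-\mu_i|)-1$. The sample means are independent, so the expected loss is at most $(1+2/\sqrt N)^d-1$. For $N\ge16d^2/\varepsilon^2$, this is at most $e^{\varepsilon/2}-1\le\varepsilon$. ∎

## G Proof of Theorem 8

**Upper bound.** Let $\hat{\mathbb E}_i$ be the empirical mean over feature $i$. For $g\in L^2(\mathcal D_i)$, define
$$J_ig=(\mathbb Eg,\ g-\mathbb Eg),\qquad\hat J_ig=(\hat{\mathbb E}_ig,\ g-\hat{\mathbb E}_ig)$$
as elements of $\mathbb R\oplus L^2(\mathcal D_i)$. The Shapley-GAM is $Jf$, where $J=\bigotimes_iJ_i$ is an isometry. The estimator is $\hat Jf$, where $\hat J=\bigotimes_i\hat J_i$. The $\hat J_i$ are independent with mean $J_i$, and
$$\mathbb E\langle\hat J_ig,\hat J_ih\rangle=\mathbb Eg\;\mathbb Eh+(1+2/N)\operatorname{Cov}(g,h).$$

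Expand $f$ in a product of orthonormal bases that contain the constant function. The last identity gives $\mathbb E\|\hat Jf\|^2\le(1+2/N)^d\|f\|_2^2$. Passing from finite expansions to all of $L^2(\mathcal D)$ is valid because every point at which $f$ is evaluated has law $\mathcal D$. Since $\mathbb E\hat Jf=Jf$, we get for $N\ge2d$ that
$$\mathbb E\sum_S\|\hat f_S-f_S\|_2^2\le(1+2/N)^d-1\le4d/N.$$
By the Cauchy–Schwarz inequality, the expected loss is at most $\sqrt{4d\,2^d/N}$.

**Lower bound.** Let features $2,\dots,d$ be independent uniform signs. Let feature 1 be independent of them and encode a pair $(\sigma,A)$, with $\sigma\in\{\pm1\}$ and $A\subset\{2,\dots,d\}$. Consider the classifier
$$f(x)=\sigma\prod_{i\in A}x_i.$$
Under $\mathcal D_\theta$, let $(\sigma,A)$ have probability $2^{-d}(1+\eta\sigma\theta_A)$. This is the setting of Lemma 10, with $K=2^{d-1}$ cells $A$. For $S\subset\{2,\dots,d\}$, the components are
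$$f_S=\frac{\eta\theta_S}K\prod_{i\in S}x_i,\qquad f_{S\cup\{1\}}=\Big(\sigma\mathbf 1[A=S]-\frac{\eta\theta_S}K\Big)\prod_{i\in S}x_i.$$
The denominator in (2) is at most $1+2\eta\le2$. The density of $\mathcal D_\theta$ with respect to the uniform distribution is at least $1/2$. Hence any output satisfies
$$\operatorname{loss}_\theta+\operatorname{loss}_{\theta'}\ge\frac\eta{4K}\sum_S|\theta_S-\theta'_S|.$$
Put $\eta=32\varepsilon$, and suppose that $N\le K/(8\eta^2)=2^{d-14}/\varepsilon^2$. By Lemma 10, the right side has expectation at least $\eta/(8\sqrt2)>2\varepsilon$. So the worst-case expected loss exceeds $\varepsilon$. ∎
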